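# A Logarithmic Resolution Threshold for Design Problems with Captured Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study design problems for steady one-dimensional flows with one nondegenerate shock. The flow is computed on a fixed grid of width $h$ by an analytic three-point scheme with artificial viscosity $Nh\to0$, where $N$ is large. Our assumptions cover the Euler equations in a diverging duct at any shock strength. For $k\ge2$ we prove that the discrete objective converges locally with $k$ design derivatives if $2\pi d_*N/\ln(1/h)$ has a limit above $k-1$. Here $d_*$ is the half-width of the complex strip in which the viscous profile, and the data along it, are analytic.

The constant is sharp when the shock moves with the design. We show this for every such scheme with a suitable rational cost, and for least squares duct design with one explicit flux. In the latter case the threshold for the Hessian is a shock thickness of $(2/\pi^2)\ln(1/h)$ cells. In both cases, below the Hessian threshold, a nondegenerate minimizer splits into at least a power of $1/h$ local minimizers. Finally, no fixed-grid scheme that carries a moving shock continuously in $O(\ln(1/h))$ cells has bounded Hessians for all analytic costs evaluated by the midpoint rule.

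**Key words** Optimal design, Euler equations, shock capturing, discrete Hessians, spurious minima.

**AMS subject classifications** 49M25, 65L11, 76H05

## 1 Introduction

A perfect gas moving steadily and without friction through a duct of cross section $A(x)$, $0\le x\le1$, satisfies

$$(\rho vA)_x=0,\qquad((\rho v^2+p)A)_x=pA_x,\qquad((\rho E+p)vA)_x=0,\tag{1.1}$$

where $E=e+v^2/2$ and $p=(\gamma-1)\rho e$. Frank and Shubin [4] reduced (1.1) to one equation for the velocity, which is then written $u$:

$$(u+\bar H/u)_x+q\,(\bar\gamma u-\bar H/u)=0,\qquad q=A_x/A.\tag{1.2}$$

The constants $\bar H,\bar\gamma$ are positive. The flow enters supersonically, passes through a shock, and leaves subsonically. The design problem asks for the area that minimizes

$$\tfrac12\int_0^1(u-u^d)^2\,dx.\tag{1.3}$$

Cliff, Heinkenschloss and Shenoy [1] were concerned with the apparent conflict between shock capturing and fast optimization methods such as sequential quadratic programming (SQP). They pointed to the poor smoothness of fluxes like Godunov's, and they avoided capturing by making the shock location a state variable. This leaves open whether the conflict is real. What must a capturing scheme do for the discrete design problem to inherit the Hessian and the local minimizers of the exact one?

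We show that a smooth flux is not enough. The shock must be spread over a number of cells that grows at least logarithmically. Let the artificial viscosity be $\varepsilon=Nh$, and let $J$ and $J^h$ be the exact and discrete objectives as functions of finitely many design variables. Under assumptions (A1)–(A4) below, for large $N$ and small $\varepsilon$, Theorem 6.1 gives the local estimate

$$\|J^h-J\|_{C^k}\le C\varepsilon\,(1+h^{-k}e^{-2\pi dN})\qquad\text{for each }d<d_*.\tag{1.4}$$

The second term comes from a ripple that completes one period whenever the shock crosses a cell, and we compute its amplitude. Section 7 deduces a transition at $2\pi d_*N=\ln(1/h)$ near a nondegenerate minimizer. Above it there is one discrete minimizer. Below it, in the two cases named in the abstract, the number of local minimizers tends to infinity. This happens even when objective values and gradients converge. Section 8 shows that, for general analytic costs, a different flux cannot remove the logarithm.

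The closest earlier work concerns first derivatives. Giles [6] demonstrated that discrete adjoints require increasing smoothing of shocks. Giles and Ulbrich [8] proved their convergence for time-dependent convex scalar laws with $\varepsilon=h^a$, $2/3<a<1$, so that $N$ grows like a power of $1/h$. For the steady duct, Giles and Pierce [7] derived the adjoint and its condition at the shock. Schütz, Noelle, Steiner and May [13] justified this condition assuming convergence of the viscous solutions and adjoints, and suggested an analysis of numerical schemes. Grid effects on design sensitivities are studied numerically in [11] and, for an interface problem, in [5]. Sensitivities for an inviscid regularization are treated in [12]. We know of no earlier threshold for discrete Hessians or local minimizers.

Several tools are borrowed. The explicit shock location comes from [1], but here it serves to analyze a captured shock. We combine matched expansions with a stability estimate, as in [8], and set one scalar equation aside, as in Lin's method [9]. The link between complex singularities and exponentially small discretization effects is familiar from separatrix splitting [2, 3]. For discrete shock profiles of systems see [10].

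## 2 The Flow and the Design Problem

We consider a system of $m$ equations with a finite dimensional design vector $\alpha$:

$$f(u)_x+g(x,u,\alpha)=0,\qquad u(0)=u_{\rm in},\qquad\beta(u(1))=0,\qquad J=\int_0^1G(x,u,\alpha)\,dx.\tag{2.1}$$

The function $\beta$ is scalar and $C^\infty$. The functions $f,g,G$ are $C^\infty$ in all variables and real for real arguments. They are holomorphic in $u$ on an open set $\Omega\subset\mathbb C^m$ that is invariant under conjugation. No analyticity in $x$ or $\alpha$ is required. We fix a design $\alpha_*$ and often suppress $\alpha$.

**(A1)** At $\alpha_*$ there is a real solution with values in $\Omega$ that is smooth on $[0,s_*]$ and on $[s_*,1]$, where $0<s_*<1$. Its one-sided values $u_L\ne u_R$ at $s_*$ satisfy $f(u_L)=f(u_R)=:w_*$. The matrix $f_u$ is invertible along both branches.

We write $u_L(w)$, $u_R(w)$, $\hat u(w)$ for the local inverses of $f$ near $u_L$, $u_R$, $u(1)$. For $(s,\alpha)$ near $(s_*,\alpha_*)$, integrate from $x=0$, change branch at $x=s$ with continuous flux, and continue to $x=1$. Call the result $u^0(x;s,\alpha)$, and set

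$$M_0(s,\alpha)=\beta(u^0(1)),\qquad I_0(s,\alpha)=\int_0^1G(x,u^0,\alpha)\,dx.$$

**(A2)** $\partial_sM_0(s_*,\alpha_*)\ne0$.

The equation $M_0=0$ then defines a smooth shock location $x_s(\alpha)$, and $J(\alpha)=I_0(x_s(\alpha),\alpha)$ is smooth.

Let $y\in\mathbb R^{m+1}$ consist of the flux $w=f(u)$ and the accumulated cost. Then $y_x=\Gamma:=(-g,G)$. Put $\mu=-\partial_sI_0/\partial_sM_0$. With $\mu$ frozen, differentiate the total cost plus $\mu\beta(u(1))$ with respect to the initial value $y(s)$ of the right branch. The result is a covector $(-\lambda,1)$, and $\lambda$ is the co-state at the shock.

Moving the shock by $ds$ has the same first order effect as changing this initial value by $(\Gamma_L-\Gamma_R)\,ds$, where $\Gamma_L,\Gamma_R$ are the one-sided values of $\Gamma$. By the choice of $\mu$,

$$(-\lambda,1)\cdot(\Gamma_L-\Gamma_R)=0.\tag{2.2}$$

This is the interior condition of [1, 7]. It says that

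$$K(u)=(-\lambda,1)\cdot(\Gamma(s,u)-\Gamma_L)=G(s,u)+\lambda\cdot g(s,u)-\text{const}\tag{2.3}$$

vanishes at both shock states.

## 3 The Discrete Design Problem

Let $h=1/n$ and $x_j=(j-\frac12)h$. The scheme is

$$\begin{aligned}&w_j-w_{j-1}+h\,g(x_j,u_j,\alpha)=0,&&1\le j\le n,\\&w_j=F(u_j,u_{j+1})-N\,B(u_j,u_{j+1})(u_{j+1}-u_j),&&1\le j<n,\\&w_0=f(u_{\rm in}),\qquad\Pi(\hat u(w_n))=\Pi(u_n),\qquad\beta(\hat u(w_n))=0.\end{aligned}\tag{3.1}$$

The flux $F$ and the matrix $B$ are holomorphic near the diagonal of $\Omega\times\Omega$ and real for real arguments. We require $F(u,u)=f(u)$ and $\det B(u,u)\ne0$. The smooth map $\Pi$ lists the $m-1$ quantities extrapolated to the exit state. We set

$$J^h=h\sum_{j=1}^nG(x_j,u_j,\alpha),\qquad\varepsilon=Nh,\qquad\delta=1/N,\qquad\Lambda(u)=B(u,u)^{-1}f_u(u).$$

**(A3)** On the left branch all eigenvalues of $\Lambda$ have positive real part. On the right branch one is negative and the others have positive real part. There is a real profile $U$ with values in $\Omega$ such that

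$$B(U,U)U'=f(U)-w_*,\qquad U(-\infty)=u_L,\qquad U(+\infty)=u_R.$$

**(A4)** $\Pi_u(u(1))$ is injective on the unstable subspace of $\Lambda(u(1))$.

Let $d_*$ be the supremum of all $d$ for which $U$ extends holomorphically to $|\operatorname{Im}\xi|<d$ with values in $\Omega$. The real orbit has compact closure in $\Omega$, so $d_*>0$. The flow of the profile equation is Lipschitz near its equilibria for bounded complex times. Hence $U$ approaches its limits on every closed substrip at the same exponential rates as on the real axis.

To write (1.1) in the form (2.1), take $u=A\,(\rho,\rho v,\rho E)$, the Euler flux $f$, $g=-q\,(0,p(u),0)$, and $\beta=v-v_{\rm out}$.

**Lemma 3.1** *Consider a solution of (1.1) with positive $\rho,v,p$ that is supersonic before one interior shock and subsonic after it, with $A_x(s_*)\ne0$. Let $B$ be the identity, and extrapolate density and pressure. Then (A1)–(A4) hold, whatever the strength of the shock.*

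This includes the modified Lax–Friedrichs scheme, for which $F(u,u')=\frac12(f(u)+f(u'))$.

**Proof:** The eigenvalues of $f_u$ are $v$ and $v\pm c$, with $c$ the sound speed. This gives (A1) and the spectral part of (A3). The eigenvector for $v$ changes only the density, while that for $v+c$ changes the pressure. This gives (A4).

The velocity obeys (1.2). For that equation $u_Lu_R=\bar H$, and so

$$g(u_L)-g(u_R)=q(1+\bar\gamma)(u_L-u_R)\ne0.$$

The flow of a scalar differential equation has nonzero derivative, and (A2) follows.

For the profile we absorb the constant $A(s_*)$ into $\rho$. Write $w_*=(c_1,c_2,c_3)$, $\tau=1/\rho$ and $d\xi=\rho\,dt$. The profile equation becomes

$$\dot\tau=c_1\tau-v,\qquad\dot v=c_1v+(\gamma-1)e/\tau-c_2,\qquad\dot e=c_1e-\tfrac12c_1v^2+c_2v-c_3.$$

In the variables $(\tau,v,-e)$, the states $u_R$ and $u_L$ are the lower and upper corners of a box, and they are the only equilibria. In the box $c_2-c_1v\ge p_L>0$. The time-reversed system is therefore cooperative and irreducible there, and it leaves the box invariant.

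By the Perron–Frobenius theorem, the negative eigenvalue at $u_R$ has a positive eigenvector. In reversed time, one branch of the stable manifold thus enters the box with increasing components. By cooperativity they remain nondecreasing, so this branch converges to $u_L$. □

## 4 Discrete Shock Profiles

In Sections 4–7 we assume (A1)–(A4). Fix $0<d<d_*$ and let $S=\{|\operatorname{Im}\xi|<d\}$. Constants may depend on $d$ and on orders of expansion or differentiation. They do not depend on $\varepsilon$ or $\delta$.

For small $\delta$ and $(u,w)$ near any compact subset of $\Omega\times\mathbb C^m$, the equation

$$w=F(u,u+\delta\phi)-B(u,u+\delta\phi)\phi$$

has a holomorphic solution $\phi=\Phi(u,w,\delta)$ by the implicit function theorem. The flux relation in (3.1) becomes $u_{j+1}=u_j+\delta\Phi(u_j,w_j,\delta)$, where

$$\Phi(u,w,0)=B(u,u)^{-1}(f(u)-w),\qquad\Phi(u,f(u),\delta)=0.\tag{4.1}$$

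Choose $0<\nu<1/d$ such that all eigenvalues of $\Lambda_L=\Lambda(u_L)$, $\Lambda_R=\Lambda(u_R)$ and $\Lambda(u(1))$ have real parts of modulus above $4\nu$. Let $X_\nu$ be the space of holomorphic functions on $S$ with finite norm $\sup e^{\nu|\operatorname{Re}\xi|}|V(\xi)|$. Put

$$DV(\xi)=\frac{V(\xi+\delta)-V(\xi)}\delta,\qquad\chi(\xi)=\frac1{1+e^{-2\nu\xi}}.$$

**Lemma 4.1** *Let $\delta$ and $|w-w_*|$ be small.*

*(i) There is a solution $U_\delta(\xi;w)$ of $DU_\delta=\Phi(U_\delta,w,\delta)$ on $S$ that is holomorphic in $(\xi,w)$ and real for real arguments, with*

$$\|U_\delta-(1-\chi)u_L(w)-\chi u_R(w)\|_{X_\nu}\le C,\qquad\sup_S|U_\delta-U|\le C(\delta+|w-w_*|).$$

*(ii) For any such family, $\mathcal L=D-\Phi_u(U_\delta,w,\delta)$ has a right inverse that is uniformly bounded on $X_{\nu'}$ for $\nu/2\le\nu'\le\nu$. It is holomorphic in $w$ and preserves reality.*

**Proof:** We first treat $\mathcal L_0=D-\mathcal A$, where $\mathcal A=\Phi_u(U,w_*,0)$. Let $-\omega$ be the negative eigenvalue of $\Lambda_R$, and let $\pi^s,\pi^u$ be its stable and unstable projections. For $r$ in the unit ball of $X_{\nu'}$ set

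$$V_1(\xi)=\delta\sum_{i\ge1}(1+\delta\Lambda_R)^{i-1}\pi^sr(\xi-i\delta)-\delta\sum_{i\ge0}(1+\delta\Lambda_R)^{-i-1}\pi^ur(\xi+i\delta).\tag{4.2}$$

The kernels are $O(e^{-3\nu i\delta})$. So $V_1$ is bounded in $X_{\nu'}$, and $(D-\Lambda_R)V_1=r$.

The defect $r_1=r-\mathcal L_0V_1=(\mathcal A-\Lambda_R)V_1$ is $O(e^{\nu'\operatorname{Re}\xi})$ on the left. It is $O(e^{-(\omega+\nu/4)\operatorname{Re}\xi})$ on the right, since $\mathcal A-\Lambda_R$ decays there at any rate below $\omega$. With $T=1+\delta\mathcal A$, put

$$V_2(\xi)=-\delta\sum_{i\ge0}T(\xi)^{-1}\cdots T(\xi+i\delta)^{-1}r_1(\xi+i\delta).$$

Let $t_-$ and $t_+$ be the lengths of the negative and positive parts of $[\operatorname{Re}\xi,\operatorname{Re}\xi+i\delta]$. Using norms adapted to $\Lambda_L$ and $\Lambda_R$ outside a fixed interval, we bound the matrix product by $C\exp(-3\nu t_-+(\omega+\nu/8)t_+)$. Thus $V_2$ is bounded in $X_{\nu'}$, and $\mathcal L_0V_2=r_1$. The operator $\mathcal R_0r=V_1+V_2$ is a right inverse of $\mathcal L_0$.

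Now let $\hat U=U+(1-\chi)(u_L(w)-u_L)+\chi(u_R(w)-u_R)$. By (4.1), $\Phi(\hat U,w,\delta)$ is a bounded holomorphic function of $(w,\delta)$ with values in $X_\nu$. It equals $U'$ at $(w_*,0)$. Hence $D\hat U-\Phi(\hat U,w,\delta)=O(\delta+|w-w_*|)$ in $X_\nu$. The substitution $U_\delta=\hat U+\mathcal R_0r$ leads to

$$r=\Phi(\hat U+\mathcal R_0r,w,\delta)-\mathcal A\mathcal R_0r-D\hat U.$$

The right side is a contraction on a small ball of $X_\nu$, which proves (i).

Finally, $\mathcal L-\mathcal L_0$ is multiplication by a uniformly small matrix. A Neumann series gives (ii). All steps are holomorphic in $w$ and commute with conjugation. □

Any family with the properties in (i) may be used below.

## 5 The Shock Location as a Variable

We set aside the exit condition $\beta=0$ and prescribe a real shock location $s$ instead. With $\xi_j=(jh-s)/\varepsilon$ and $y_0=(f(u_{\rm in}),0)$, the new system is

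$$\begin{aligned}(y_j-y_{j-1})/h-\Gamma(x_j,u_j)&=0,&&1\le j\le n,\\(u_{j+1}-u_j)/\delta-\Phi(u_j,w_j,\delta)&=0,&&1\le j<n,\\\Pi(u_n)-\Pi(\hat u(w_n))&=0,\\\delta\textstyle\sum_j\varphi(\xi_j)\cdot(u_j-\bar u_j)&=0.\end{aligned}\tag{5.1}$$

Here $\varphi\in C_c^\infty(\mathbb R;\mathbb R^m)$ satisfies $\int\varphi\cdot U'=1$, and $\bar u$ is an approximate solution constructed below. The system is square, and its Jacobian does not involve $\bar u$. As a reference we use the grid function

$$u_j^*=u^0(jh;s,\alpha)+U(\xi_j)-u_{L/R},\qquad w_j^*=f(u^0(jh;s,\alpha)),\tag{5.2}$$

with left values for $\xi_j<0$ and right values otherwise. Grid functions carry the maximum norm.

**Lemma 5.1** *There are $\eta,C>0$ with the following property. If $\varepsilon$, $\delta$, $|s-s_*|$, $|\alpha-\alpha_*|$ and $\|(u,w)-(u^*,w^*)\|$ are at most $\eta$, then the Jacobian of (5.1) has an inverse of norm at most $C$.*

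**Proof:** We first show that every grid function $v$ satisfies

$$\|v\|\le C\Big(\max_j\Big|\frac{v_{j+1}-v_j}\delta-\Phi_uv_j\Big|+|\Pi_uv_n|+\Big|\delta\sum_j\varphi(\xi_j)\cdot v_j\Big|\Big).\tag{5.3}$$

If not, there is a sequence with $\eta\to0$ and $\|v\|=|v_{j_0}|=1$ along which the bracket tends to zero. Interpolate $v$ linearly in $t=(j-j_0)\delta$. The interpolants are uniformly Lipschitz. A subsequence converges locally uniformly to a nonzero bounded solution $V$ of a linear differential equation.

Suppose $\xi_{j_0}$ stays bounded. After a translation, $V'=\mathcal AV$ on $\mathbb R$ and $\int\varphi\cdot V=0$. By (A3), the solutions bounded at $+\infty$ are the multiples of $U'$. Thus $V=0$.

Otherwise the limit equation has a constant hyperbolic matrix $\Lambda$, and its domain is a line or a half-line. On a line, boundedness gives $V=0$. On a half-line starting at the inlet, all modes grow, so again $V=0$. On a half-line ending at the exit, $V$ lies in the unstable subspace and $\Pi_uV=0$ at the end point. Then (A4) gives $V=0$. These contradictions prove (5.3).

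Let $(v,z)$ be the variation of $(u,y)$ that solves the linearized system with right side $r$. Put $\|v\|_\Theta=\max_je^{-\Theta jh}|v_j|$. Applying (5.3) to $e^{-\Theta jh}v_j$ produces additional terms $O(\Theta\varepsilon)\|v\|_\Theta$, which can be absorbed. Together with summation of the first equation, this gives

$$\|v\|_\Theta\le C(\|z\|_\Theta+\|r\|),\qquad\|z\|_\Theta\le\|r\|+C(\Theta^{-1}+h)\|v\|_\Theta.$$

Here $C$ is independent of $\Theta$ as long as $\Theta\varepsilon$ is small. Fix a large $\Theta$ and then decrease $\eta$. □

From now on $\sigma=e^{-2\pi dN}$.

**Theorem 5.2** *Let $k\ge1$. For small $\varepsilon,\delta$ and $(s,\alpha)$ near $(s_*,\alpha_*)$, one can choose $\bar u$ so that (5.1) has a unique solution in a fixed small ball about (5.2). It is smooth in $(s,\alpha)$, and $h\sum_j|u_j-u^0(x_j)|\le C\varepsilon$. Its exit mismatch $M^h=\beta(\hat u(w_n))$ and its cost $I^h$ have the form*

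$$M^h=\bar M(s,\alpha)+\varepsilon\tilde M(s/h,s,\alpha),\qquad I^h=\bar I(s,\alpha)+\varepsilon\tilde I(s/h,s,\alpha).\tag{5.4}$$

*Here $\bar M-M_0$ and $\bar I-I_0$ are $O(\varepsilon)$ in $C^{k+1}$. The functions $\tilde M,\tilde I$ have period one in their first argument $\theta$ and are $O(\sigma)$ in $C^{k+1}$. Moreover,*

$$\tilde I+\mu\tilde M=2\operatorname{Re}\big(\kappa(s,\alpha)e^{-2\pi{\rm i}\theta}\big)+O(\varepsilon\sigma+\sigma^2),\tag{5.5}$$

*where*

$$\kappa(s,\alpha)=\int_{\mathbb R}K\big(U_\delta(\xi;f(u^0(s)))\big)\,e^{-2\pi{\rm i}N\xi}\,d\xi\tag{5.6}$$

*is $O(\sigma)$ in $C^1$.*

**Proof:** We seek $u_j=u(jh)$ and $y_j=y(jh)$ with

$$\frac{y(x)-y(x-\varepsilon\delta)}{\varepsilon\delta}=\Gamma(x-\tfrac12\varepsilon\delta,u(x)),\qquad\frac{u(x+\varepsilon\delta)-u(x)}\delta=\Phi(u(x),w(x),\delta).\tag{5.7}$$

We expand in $\varepsilon$ and keep $\delta$ as a parameter. In steps (i)–(iii), subscripts denote orders in $\varepsilon$. All bounds there are uniform in $\delta$ and also hold for derivatives in $(s,\alpha)$. Let $\mathcal P$ be the algebra of bounded holomorphic functions on $S$ with period $\delta$.

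*(i) The smooth regions.* Order zero of (5.7) is solved by $u^0$. By (4.1), order $l\ge1$ prescribes $f_uu_l-w_l$ and $y_l'-\Gamma_uu_l$ in terms of lower orders. This is a linear differential equation for $y_l$.

The left series is determined by $y(0)=(f(u_{\rm in}),0)$. The right series is determined by its value $y(s)=\sum\varepsilon^lZ_l$, where $Z_0$ is the inviscid value. Its coefficient of order $l$ is a polynomial in $Z_1,\dots,Z_l$. We allow $Z_l\in\mathcal P$ for $l\ge1$, evaluated at $\xi=(x-s)/\varepsilon$. Such functions are unchanged by the shifts in (5.7), so the series remains a formal solution.

*(ii) The shock.* In the variable $\xi$ we write $V$ and $Y$ for $u$ and $y$, and $W$ for the flux part of $Y$. Then (5.7) reads

$$(DY)(\xi-\delta)=\varepsilon\Gamma(s+\varepsilon(\xi-\tfrac12\delta),V(\xi)),\qquad DV=\Phi(V,W,\delta).\tag{5.8}$$

Taylor expansion of the two outer series at $x=s$ gives formal solutions of (5.8). Their coefficients $V_l^{L},Y_l^{L}$ and $V_l^{R},Y_l^{R}$ are polynomials in $\xi$ over $\mathcal P$ of degree at most $l$. The difference $Y_l^R-Z_l$ involves only $Z_0,\dots,Z_{l-1}$.

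We say that a function $a$ *matches* polynomials $a^L,a^R$ if $a-(1-\chi)a^L-\chi a^R\in X_{\nu'}$ for every $\nu'<\nu$. Matching is preserved by sums and products. Start with $V_0=U_\delta(\cdot\,;f(u^0(s)))$ and $Y_0=Z_0$. All derivatives of $\Gamma$ and $\Phi$ evaluated along $V_0$ match their limits.

Suppose that matching coefficients have been found below order $l$. The first equation of (5.8) gives $(DY_l)(\xi-\delta)=\gamma_l(\xi)$. The known function $\gamma_l$ matches $\gamma_l^{L,R}=(DY_l^{L,R})(\xi-\delta)$, and these do not depend on $Z_l$. Two solutions are

$$Y_l=Y_l^L+\delta\sum_{i\ge0}(\gamma_l-\gamma_l^L)(\xi-i\delta),\qquad\hat Y_l=(Y_l^R-Z_l)-\delta\sum_{i\ge1}(\gamma_l-\gamma_l^R)(\xi+i\delta).$$

Their difference has period $\delta$ and is uniformly bounded for $0\le\operatorname{Re}\xi\le\delta$. We define $Z_l=Y_l-\hat Y_l\in\mathcal P$. Then $Y_l$ matches $Y_l^{L},Y_l^R$.

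The second equation gives $\mathcal LV_l=r_l$ with a known $r_l$. Since the outer series are formal solutions, $(1-\chi)V_l^L+\chi V_l^R$ satisfies this equation up to an error in every $X_{\nu'}$, $\nu'<\nu$. Lemma 4.1(ii) removes the error and completes the induction.

For $l=1$ we have $\gamma_1=\Gamma(s,U_\delta)$, $Y_1^L=\text{const}+\xi\Gamma_L$ and $Y_1^R-Z_1=\xi\Gamma_R$. Thus (2.2) and (2.3) give

$$(-\lambda,1)\cdot Z_1(\xi)=\text{const}+\delta\sum_{i\in\mathbb Z}K(U_\delta(\xi+i\delta)).\tag{5.9}$$

*(iii) The exit.* Put $x=1+\varepsilon t$ with $t\in\{0,-\delta,-2\delta,\dots\}$. To the right series for $(u,y)$ we add corrections $\sum_{l\ge1}\varepsilon^l(v_l,z_l)(t)$ that decay exponentially as $t\to-\infty$.

At order $l$, the difference quotient of $z_l$ is a known decaying function, which we sum from $-\infty$. In particular $z_1=0$. Next, $(D-\Phi_u)v_l$ is a known decaying function, where $\Phi_u$ is a constant matrix close to $\Lambda(u(1))$. Formula (4.2) for this matrix, with the data extended by zero, gives a decaying solution. By (A4) we can add a unique homogeneous solution in the unstable subspace so that $\Pi(u)=\Pi(\hat u(w))$ holds at $t=0$ to order $l$. At order zero this condition holds automatically.

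All coefficients are polynomials in the $Z_l$. The exit mismatch and the cost therefore have expansions $\sum\varepsilon^lM_l$ and $\sum\varepsilon^lI_l$ with $M_l,I_l\in\mathcal P$. Since $\xi_j\equiv-s/\varepsilon$ modulo $\delta$, they are evaluated at $-s/\varepsilon$. Since $z_1=0$, the definition of $\lambda$ gives

$$I_1+\mu M_1=\text{const}+(-\lambda,1)\cdot Z_1.\tag{5.10}$$

*(iv) The exact solution.* Truncate all series at order $P=2k+5$. Use the inner series for $|x-s|\le\sqrt\varepsilon$. Use the outer series, with the exit corrections on the right, for $|x-s|\ge2\sqrt\varepsilon$. Join them with a smooth cutoff in $(x-s)/\sqrt\varepsilon$. This defines real grid functions $(\bar u,\bar y)$ close to (5.2).

For $|\xi|\le3\varepsilon^{-1/2}$, the inner term of order $l$ is $O(\varepsilon^l(1+|\xi|)^l)=O(\varepsilon^{l/2})$. In the overlap, the two truncations and their $\xi$-derivatives differ by $O(\varepsilon^{(P+1)/2})$. The exit corrections and their difference quotients are exponentially small for $x\le1-\sqrt\varepsilon$. By Taylor's theorem, the residual in (5.1) is $O(\varepsilon^{(P-1)/2})=O(\varepsilon^{k+2})$. The same bound holds for its derivatives in $(s/\varepsilon,\alpha)$, because Cauchy's estimates control the $\xi$-derivatives of all coefficients on the real axis.

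The difference operators in (5.1) are linear and independent of $(s,\alpha)$. The other terms have bounded derivatives in the correction $(u-\bar u,y-\bar y)$ and in $(s/\varepsilon,\alpha)$. Lemma 5.1 and the contraction principle give a solution that is unique in a ball of fixed radius, with a correction of size $O(\varepsilon^{k+2})$.

Repeated differentiation of the equation gives the same bound for the derivatives of the correction in $(s/\varepsilon,\alpha)$. The correction is therefore $O(\varepsilon)$ in $C^{k+1}$ with respect to $(s,\alpha)$. The stated $L^1$ bound follows from the exponential decay of the layers.

*(v) The periodic terms.* For a function in $\mathcal P$, shifting the contour shows that the coefficient of $e^{2\pi{\rm i}j\xi/\delta}$ is at most $\sigma^{|j|}$ times its supremum. At $\xi=-s/\varepsilon$ this exponential equals $e^{-2\pi{\rm i}js/h}$.

Let $\tilde M$ and $\tilde I$ collect the nonzero modes of $\sum_{l=1}^P\varepsilon^{l-1}M_l$ and $\sum_{l=1}^P\varepsilon^{l-1}I_l$. Put everything else, including the remainders from (iv), into $\bar M$ and $\bar I$. This proves (5.4) with the stated bounds. By (5.9) and (5.10), the first Fourier coefficient of $I_1+\mu M_1$ is (5.6). This gives (5.5) and the bound on $\kappa$. □

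## 6 Convergence of the Derivatives

We now restore the exit condition. Write $\kappa=\kappa(s_*,\alpha_*)$. This number depends on $N$ but not on $h$.

**Theorem 6.1** *Assume (A1)–(A4), and let $k\ge1$ and $0<d<d_*$. There are a ball $\mathcal B$ about $\alpha_*$ and constants $N_0,\varepsilon_0,C$ such that the following holds for $N\ge N_0$ and $\varepsilon=Nh\le\varepsilon_0$.*

*The scheme (3.1) has a solution that depends smoothly on $\alpha\in\mathcal B$, has a nonsingular Jacobian, and satisfies $h\sum_j|u_j-u(x_j)|\le C\varepsilon$. Its objective obeys*

$$\|J^h-J\|_{C^k(\mathcal B)}\le C\varepsilon\,(1+h^{-k}e^{-2\pi dN}).\tag{6.1}$$

*Moreover, there are functions $\bar J=J+O(\varepsilon)$ and $\bar s=x_s+O(\varepsilon)$ in $C^k(\mathcal B)$ such that*

$$J^h(\alpha)=\bar J(\alpha)+2\varepsilon\operatorname{Re}\big(\kappa\,e^{-2\pi{\rm i}\bar s(\alpha)/h}\big)+O\big(\varepsilon\sigma\,(\varepsilon+N\sigma+|\alpha-\alpha_*|)\big).\tag{6.2}$$

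**Proof:** By (5.4), $M^h=M_0+O(\varepsilon)$ and $\partial_sM^h=\partial_sM_0+O(\varepsilon+N\sigma)$. The product $N\sigma$ is small for large $N_0$. By (A2), $M^h(\cdot,\alpha)$ has exactly one zero $s^h(\alpha)$ near $s_*$, and $s^h=x_s+O(\varepsilon)$. This gives the solution and the $L^1$ bound.

By Lemma 5.1, the linearization of (5.1) without its last equation has a one-dimensional kernel. The $s$-derivative of the solution lies in this kernel. The linearized exit condition takes the value $\partial_sM^h\ne0$ on it. Hence the Jacobian of (3.1) is nonsingular.

Let $\bar s(\alpha)$ be the zero of $\bar M(\cdot,\alpha)$ and put $\bar J=\bar I(\bar s,\alpha)$. Implicit differentiation gives their estimates. Write $s^h=\bar s+h\tau$, and let $a_M,a_I$ be the means of $\partial_s\bar M,\partial_s\bar I$ between $\bar s$ and $\bar s+h\tau$. Then

$$\tau=-N\tilde M/a_M,\qquad J^h-\bar J=\varepsilon\big(\tilde I-(a_I/a_M)\tilde M\big),\tag{6.3}$$

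where $\tilde M$ and $\tilde I$ are evaluated at $(\bar s/h+\tau,\bar s+h\tau,\alpha)$.

Use $\alpha/h$ as the independent variable. In this variable $\bar s/h$ has bounded derivatives of orders $1,\dots,k$. The right side of the first equation in (6.3) is therefore $O(N\sigma)$ in $C^k$ as a function of $(\tau,\alpha/h)$. It follows that $\tau=O(N\sigma)$ and $J^h-\bar J=O(\varepsilon\sigma)$ in $C^k$ with respect to $\alpha/h$. Scaling back proves (6.1).

Finally, $-a_I/a_M=\mu(s^h,\alpha)+O(\varepsilon)$ and $\kappa(s^h,\alpha)=\kappa+O(\sigma(\varepsilon+|\alpha-\alpha_*|))$. Inserting these estimates, (5.5) and $\tau=O(N\sigma)$ into (6.3) gives (6.2). □

**Remark 6.2** This is the only solution of (3.1) that is uniformly close to (5.2) for some $s$ near $s_*$. To see this, take such a solution and evaluate the last expression in (5.1) with $s$ replaced by $s+\varepsilon t$. Up to a small error it equals

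$$\int\varphi(\xi)\cdot(U(\xi+t)-U(\xi))\,d\xi=t+O(t^2).$$

It therefore vanishes for some small $t$. Uniqueness in Theorem 5.2 and uniqueness of the zero of $M^h$ identify the solution. In particular, the branch near $\alpha_*$ does not depend on $d$, $k$ or the family $U_\delta$.

For $k=1$, (6.1) shows that gradients converge whenever $N\to\infty$ and $Nh\to0$. Higher derivatives require more.

## 7 Hessians and Local Minimizers

Suppose $d_*<\infty$. Consider a sequence of grids with $N\ge N_0$, $Nh\to0$ and

$$\frac{2\pi d_*N}{\ln(1/h)}\to\vartheta\in[0,\infty].$$

We call $\alpha_*$ a *nondegenerate minimizer* if $\nabla J(\alpha_*)=0$ and $\nabla^2J(\alpha_*)$ is positive definite. Since the Jacobian of (3.1) is nonsingular, local minimizers of $J^h$ are also local solutions of the all-at-once problem in the flow and design variables.

**Theorem 7.1** *If $k\ge2$ and $\vartheta>k-1$, then $J^h\to J$ in $C^k$ on a ball about $\alpha_*$.*

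*Let $\alpha_*$ be a nondegenerate minimizer and let $h$ be small. If $\vartheta>1$, then $J^h$ is uniformly strongly convex on a fixed ball about $\alpha_*$. It has exactly one critical point there, at distance $O(Nh)$ from $\alpha_*$. If $\vartheta>2$, Newton's method for $J^h$ converges quadratically to this point, with a radius and a constant independent of $h$.*

**Proof:** Choose $d<d_*$ with $\vartheta d/d_*>k-1$. Then $Nh^{1-k}\sigma\to0$, and (6.1) gives the convergence. The case $k=2$ gives strong convexity. In that case $\sigma\le h$, so (6.1) for first derivatives gives $\nabla J^h(\alpha_*)=O(\varepsilon)$. This locates the critical point. For $\vartheta>2$, the third derivatives and the inverse Hessians are uniformly bounded, and the usual estimate for Newton's method applies. □

For the converse, fix $k\ge2$ and $d=(1-\frac1{8k})d_*$. We use the condition

$$|\kappa|=e^{-(2\pi d_*+o(1))N}\qquad(N\to\infty),\tag{7.1}$$

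which is verified in Theorems 7.3 and 7.4.

**Theorem 7.2** *Assume (7.1) and $\nabla x_s(\alpha_*)\ne0$, and let $N_0$ be sufficiently large.*

*(i) If $\vartheta<k-1$, then $\sup|\nabla^kJ^h|\to\infty$ on every ball about $\alpha_*$.*

*(ii) Let $\alpha_*$ be a nondegenerate minimizer and let $\vartheta<1$. For small $h$, the number of local minimizers of $J^h$ is at least*

$$cN|\kappa|/h=h^{-(1-\vartheta)+o(1)}.$$

*Some of them lie at distance at least $cN|\kappa|$ from $\alpha_*$. In particular, for fixed $N$ their number is at least of order $1/h$, and they do not all approach $\alpha_*$.*

**Proof:** By (7.1) and the choice of $d$,

$$\sigma/|\kappa|\le e^{2\pi d_*N/(4k)}\le h^{-1/4}$$

for large $N_0$ and small $h$. The quantities $N\sigma$ and $N\sigma^2/|\kappa|$ are small for large $N_0$, and $\varepsilon=O(h\ln(1/h))$. Put $R=N|\kappa|$. For $|\alpha-\alpha_*|\le\sqrt h+R$, formula (6.2) becomes

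$$J^h-\bar J=2hR\,\big(\cos(2\pi\bar s/h-\arg\kappa)+\zeta\big),\qquad|\zeta|\le\tfrac12.\tag{7.2}$$

(i) Move from $\alpha_*$ in the direction $\nabla x_s(\alpha_*)$. A segment of length $O(h)$ contains $k+1$ points at which the cosine alternates between $1$ and $-1$. In the $k$th divided difference of $J^h-\bar J$ at these points, all terms have the same sign. Its modulus is therefore at least $cRh^{1-k}$, which tends to infinity. Since $\bar J$ is bounded in $C^k$, the claim follows.

(ii) Here $R/\varepsilon\to\infty$. The function $\bar J$ has a nondegenerate minimizer $\bar\alpha=\alpha_*+O(\varepsilon)$. As coordinates we use $t=\bar s(\alpha)-\bar s(\bar\alpha)$ and the component $z$ of $\alpha-\bar\alpha$ orthogonal to $\nabla x_s(\alpha_*)$. Uniformly in $h$,

$$c\,|(t,z)|^2\le\bar J-\bar J(\bar\alpha)\le C|(t,z)|^2,\qquad|\nabla\bar J|\le C|(t,z)|.$$

Consider the cylinders $t_i\le t\le t_i+h$, $|z|\le c_1R$, where the cosine equals $1$ at $t_i$ and $|t_i|\le c_0R$. We take $c_1$ small and $c_0$ much smaller, so that (7.2) applies.

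Move from an end face to $t=t_i+h/2$ at fixed $z$. The right side of (7.2) decreases by at least $2hR$, while $\bar J$ changes by at most $Cc_1hR$. The minimum of $J^h$ over the cylinder is therefore not on an end face.

If there is more than one design variable, the cylinder also has a lateral face $|z|=c_1R$. There

$$J^h(t,z)-J^h(t,0)\ge(cc_1^2-Cc_0^2)R^2-6hR>0$$

for small $h$. Each cylinder thus contains an interior local minimizer. There are at least $c_0R/h$ cylinders, with disjoint interiors. The outermost ones lie at distance at least $cR$ from $\alpha_*$. □

The first application shows that the constant in Theorem 7.1 cannot be improved for any scheme in our class. This includes the modified Lax–Friedrichs scheme for the Euler equations.

**Theorem 7.3** *Under (A1)–(A4), add to $G$ the rational function $1/(b^2+\psi(u))$, where $\psi(u)=\sum_{i=1}^m(u^{(i)}-U^{(i)}(0))^2$. Remove its poles from $\Omega$. Then (7.1) holds for every sufficiently small $b>0$.*

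**Proof:** On the real axis $\psi\circ U$ has only one zero, a double zero at the origin. Its limits at $\pm\infty$ are positive. The same is true on a thin closed strip $|\operatorname{Im}\xi|\le d_1$.

For small $b$, the function $b^2+\psi\circ U$ has exactly two zeros $\xi_0,\bar\xi_0$ in this strip. They are simple, nonreal and close to the origin. Thus the new value of $d_*$ is $|\operatorname{Im}\xi_0|<d_1/2$.

Construct $U_\delta$ by Lemma 4.1 on the strip of half-width $d_1$, using the original $\Omega$. By Rouché's theorem, $K\circ U_\delta$ has exactly two poles there. They are simple and lie within $O(\delta)$ of $\xi_0,\bar\xi_0$, and their residues have nonzero limits. Shift the contour in (5.6) to $\operatorname{Im}\xi=-d_1/2$. Since $N\delta=1$, we find that $|\kappa|$ lies between two positive multiples of $e^{-2\pi d_*N}$ for large $N$. □

Adding a quadratic function of $\alpha$ to $G$ makes $\alpha_*$ a nondegenerate minimizer and leaves $\kappa$ unchanged.

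The second application is the problem of [1, 4] itself. We use the numerical flux

$$w_j=\frac{2\,\big(u_ju_{j+1}+\bar H-N(u_{j+1}-u_j)\big)}{u_j+u_{j+1}}.\tag{7.3}$$

It corresponds to the viscous term $\varepsilon(u_x/u)_x$. Its profile equation is the classical bilinear discretization of a Riccati equation, associated with Hirota and Kahan.

**Theorem 7.4** *Consider (1.2), (1.3) with $C^\infty$ functions $q(x,\alpha)>0$ and $u^d(x)$, and with prescribed inlet and exit velocities. Suppose the flow at $\alpha_*$ is supersonic before one interior shock and subsonic after it. For the flux (7.3), conditions (A1)–(A4) and (7.1) hold, with*

$$d_*=\frac\pi{u_L-u_R},\qquad|\kappa|=(2\pi^2N+O(1))\exp\Big(-\frac{2\pi^2N}{u_L-u_R}\Big).$$

*If $\nabla x_s(\alpha_*)\ne0$, the threshold between Theorems 7.1 and 7.2 for derivatives of order $k\ge2$ is therefore*

$$N=(k-1)\,\frac{u_L-u_R}{2\pi^2}\,\ln\frac1h.$$

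**Proof:** Take $\Omega=\mathbb C\setminus\{0\}$. Here $\Lambda=u-\bar H/u$, which gives (A1) and the spectral part of (A3). Condition (A2) was checked in Lemma 3.1, and (A4) is empty.

Put $b=(w^2/4-\bar H)^{1/2}$. At $w_*$ this equals $(u_L-u_R)/2$. The profile equation is $U'=(U-w/2)^2-b^2$, with solution $U=w/2-b\tanh(b\xi)$. Since $w/2>b$, its nearest poles and zeros lie on the lines $|\operatorname{Im}\xi|=\pi/(2b)$. This gives (A3) and the value of $d_*$.

Equation (7.3) is equivalent to

$$N(u_{j+1}-u_j)=(u_j-w/2)(u_{j+1}-w/2)-b^2.$$

By the addition formula for $\tanh$, it is solved by

$$U_\delta=w/2-b\tanh(b_\delta\xi),\qquad b_\delta=N\operatorname{artanh}(b/N)=b+O(N^{-2}).$$

This family has the properties in Lemma 4.1(i).

By (2.3), $K(u)=\frac12u^2+k_1u+k_0+k_{-1}/u$, with coefficients independent of $N$. The function $K\circ U_\delta$ decays at both ends and has period ${\rm i}\pi/b_\delta$. In the period strip below the real axis, it has a double pole at $-{\rm i}\pi/(2b_\delta)$ with leading coefficient $b^2/(2b_\delta^2)$. Its only other possible pole there is simple and lies on the same horizontal line. The residue theorem gives

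$$(1-e^{-2\pi^2N/b_\delta})\,|\kappa|=2\pi\Big(\frac{\pi Nb^2}{b_\delta^2}+O(1)\Big)e^{-\pi^2N/b_\delta}.$$

Since $N/b_\delta=N/b+O(1/N)$, the formula for $|\kappa|$ follows. □

The thickness of this profile, defined as the jump divided by the largest slope, is $2N/b$ cells. The Hessian threshold is thus a thickness of

$$\frac2{\pi^2}\ln\frac1h\ \text{ cells},$$

independently of the gas, the duct, the target and the shock strength.

Nondegenerate minimizers do occur in this problem. With one design variable and $x_s'(\alpha_*)\ne0$, both $J'(\alpha_*)$ and $J''(\alpha_*)$ are affine in $u^d$. The first contains a nonzero multiple of $u^d(s_*)$. Only the second contains $u^d_x(s_*)$, again with a nonzero coefficient. The target can therefore be chosen to give them any values.

## 8 Arbitrary Schemes on a Fixed Grid

This section makes no assumption on how the flow is computed. For a sequence $h\to0$, let $u_j^h(\alpha)$, $1\le j\le1/h$, be continuous real functions of one design variable $\alpha\in[-2,2]$. They may be, for example, the cell velocities of a Godunov or flux-limited scheme. Suppose there are constants $u_c\in\mathbb R$ and $r,c_0>0$ with the following properties.

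**(B1)** At least $c_0/h$ of these functions take both values $u_c\pm r$ on $[-1,1]$.

**(B2)** For each $\alpha$, at most $n_h$ of the values $u_j^h(\alpha)$ lie in $[u_c-2r,u_c+2r]$.

For the duct take $u_c=\sqrt{\bar H}$ and a small $r$. Then (B1) holds if the velocities converge in $L^1$ at two designs in $[-1,1]$ with different shock locations. The number $n_h$ bounds the number of cells inside the shock.

Write $J_G^h=h\sum_jG(u_j^h)$ and

$$[\phi]_2=\sup\frac{|\phi(\alpha+t)-2\phi(\alpha)+\phi(\alpha-t)|}{t^2}.$$

For $C^2$ functions this equals $\sup|\phi''|$. Let $\mathcal H_a$ be the Banach space of bounded holomorphic functions on $|\operatorname{Im}u|<a$ that are real on the real axis.

**Theorem 8.1** *Assume (B1), (B2) and $n_h\le C_0\ln(1/h)$. For every $0<\eta<1$ there is $a>0$ such that*

$$\limsup_{h\to0}\,h^{1-\eta}\,[J_G^h]_2=\infty$$

*for a residual set of costs $G\in\mathcal H_a$.*

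**Proof:** For each function in (B1), choose a closed subinterval of $[-1,1]$ that it maps onto $[u_c-r,u_c+r]$. By (B2), no point lies in more than $n_h$ of these intervals. One of them, $T$, therefore has length at most $2n_hh/c_0$. Fix $\alpha_0\in T$ and form

$$Q(u)=\prod_j\tanh\frac{\pi(u-u_j^h(\alpha_0))}{4a},$$

where $j$ runs over the indices counted in (B2) at $\alpha_0$. Such Blaschke products are a standard device in lower bounds for quadrature.

We have $|Q|\le1$ on the strip, and $\int_{\mathbb R}\ln|\tanh(\pi t/(4a))|\,dt=-\pi a$. Averaging $\ln|Q|$ over $[u_c-r,u_c+r]$ gives a point $u_1$ of this interval with

$$Q(u_1)^2\ge e^{-\pi an_h/r}\ge h^{\pi aC_0/r}.$$

Set

$$G_h(u)=Q(u)^2\exp\big(-2\ln(1/h)\,(u-u_1)^2/r^2\big).$$

Its norm in $\mathcal H_a$ is at most $h^{-2a^2/r^2}$. On the real axis it is nonnegative. It is at most $h^2$ outside the interval in (B2), and it vanishes at the values $u_j^h(\alpha_0)$ inside that interval. Hence $J^h_{G_h}(\alpha_0)\le h^2$.

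At some $\alpha_1\in T$ one cell has the value $u_1$, so $J^h_{G_h}(\alpha_1)\ge h^{1+\pi aC_0/r}$. Note that $\alpha_1\ne\alpha_0$, because $Q(u_1)\ne0$.

Let $\ell_h(G)$ be the second difference quotient of $J_G^h$ at the points $\alpha_1$, $\alpha_0$, $2\alpha_0-\alpha_1$. These lie in $[-2,2]$ for small $h$, and $\ell_h$ is a bounded linear functional on $\mathcal H_a$. Choose $a$ so that $\eta':=\pi aC_0/r+2a^2/r^2<\eta$. Testing with $G_h$ gives

$$\|\ell_h\|\ge c\,h^{-1+\eta'}/\ln^2(1/h).$$

Thus $h^{1-\eta}\|\ell_h\|\to\infty$, and the Banach–Steinhaus theorem completes the proof. □

The logarithm in this theorem is optimal. The duct schemes of Section 3 have $n_h=O(N)$. If $N/\ln(1/h)\to\infty$ and $Nh\to0$, Theorem 7.1 gives local convergence of derivatives of any fixed order for every real analytic cost.

## 9 Conclusions

Under (A1)–(A4), a captured shock behaves like a fitted shock with a small periodic perturbation. The amplitude is a Fourier transform of $G+\lambda\cdot g$ along the discrete profile, so it decays exponentially in the number of cells in the shock. Each design derivative multiplies it by $1/h$. Gradients therefore converge under any unbounded growth of $N$ with $Nh\to0$, while Hessians in general need logarithmic growth. The conflict noted in [1] persists for analytic fluxes, and it is removed by a viscosity of order $h\ln(1/h)$.

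The convergence results are local and concern one shock, finitely many design variables and smooth targets. We have not treated the borderline $\vartheta=k-1$. For the least squares cost we proved (7.1) only for the flux (7.3). For other fluxes with that cost, our constant is shown to be sufficient but not necessary. The mesh-independent convergence in Theorem 7.1 is for Newton's method in the design variables, and we have not estimated the convergence radius of all-at-once SQP iterations.
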